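# Incentive-compatible Collusion-resistance for Many Bidders via Price Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira, Gafni and Resnick characterized the transaction fee mechanisms that resist incentive-compatible, individually rational collusion when there is one bidder. We extend the characterization to any number of bidders with i.i.d. atomless values of finite mean, competing for one item. We treat anonymous auctions that are truthful for the bidders and the miner and have a common minimum burn. Both the auction and the collusion may be drawn by a public lottery. The posted price is replaced by a *ladder*: each bidder has her own price, and the highest accepted price wins.

If the burn is constant, or the distribution has strictly decreasing mean residual life, the auctions that resist the coalition of all parties are exactly the lotteries over ladders that solve a one-parameter stopping problem. For regular distributions, their lowest price ranges over exactly the single-bidder interval. If smaller coalitions, which may censor outsiders, must also be resisted, then for regular distributions and at least two bidders only the revenue-maximizing ladder survives. This last result does not assume a constant burn.

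## 1 Introduction

A transaction fee mechanism (TFM) should be truthful for users (DSIC), truthful for the miner (MMIC), and resistant to collusion between them. With finite blocks these goals conflict, both for side-contract-proofness (SCP) [4] and for resistance to off-chain agreements (OCA) [3,8]. Both notions assume that the colluders trust each other.

Ferreira, Gafni & Resnick [6] drop this assumption. They count a collusion only if it is itself incentive-compatible (IC) and ex-ante individually rational (IR). Their main result [6, Theorem 3.5] concerns one bidder with a regular value distribution. It says that the resistant deterministic DSIC auctions are the posted prices $v^*$ with a constant burn $\beta$ such that
$$\beta\le v^*\le\mu(\beta),$$
where $\mu(\beta)$ is the Myerson price for a seller with cost $\beta$. They also treat one non-regular bidder. We know of no characterization for two or more bidders, and two examples show that the answer must change.

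**Example 1.1 (Everyone colludes, informal).** Alice and Bob have independent values, uniform between 0 and 10 USD, and nothing is burnt. The protocol posts the Myerson price of 5 USD and breaks ties at random. The miner expects 3.75 and each bidder expects 0.9375.

*However*, the three can agree to toss a coin, offer the item to one bidder for 5.80 and, if she declines, to the other for 4. Nobody gains by lying or by faking bids. The miner now expects 3.828 and each bidder 0.963.

**Example 1.2 (One bidder colludes, informal).** Let the protocol adopt this new scheme. We will see that the three parties together can no longer improve on it.

*However*, Alice and the miner can agree that she pays 5.70 when she is first and 4.10 when she is second. Alice gains about 0.004 in expectation and the miner about 0.001, at Bob's expense.

Several earlier works are close to ours. Ganesh, Thomas & Weinberg [9,10] study off-chain influence, where a miner with commitment power maximizes his own revenue. Gafni [7] studies coalition size when colluders trust each other. Babaioff et al. [2] describe the frontier of revenue and bidder surplus by maximizing weighted sums of the two, as we do, but for an honest seller and without burning. Paes Leme, Schneider & Zhang [18] derive sequential posted prices from a different axiom, nonbossiness.

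Our tools also have precedents. The idea that fake bids force the seller's take to depend only on the winner's bid appears in various forms in [1,8,13,19]. Ex-ante incentive efficiency is due to Holmström & Myerson [12], and incentive-compatible side contracts were studied by Laffont & Martimort [14]. The role of hazard rates when payments are wasted is known from bidding rings [15] and money burning [11].

### 1.1 Our Results

We consider one item, $n$ i.i.d. bidders, and anonymous DSIC+MMIC auctions in which every bidder has the same minimum burn $\beta$. Auctions and collusions may use public coins.

- **(IC+IR)-OCA-proofness.** Suppose that $n=1$, or the burn is constant, or the mean residual life is strictly decreasing. Theorem 3.8 characterizes the resistant auctions for any atomless distribution with finite mean. For regular distributions, the lowest price $v^*$ ranges over $[\beta,\mu(\beta)]$, and each $v^*>\beta$ determines all the other prices (Theorem 3.10). The case $n=1$ is the theorem of [6]. For $n\ge2$, regularity alone does not force posted prices (Proposition 3.12).
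- **(IC+IR)-SCP.** For $n\ge2$, regular distributions and any burning rule, only the ladder with $v^*=\mu(\beta)$ remains. Theorem 3.14 proves this and also settles non-regular distributions with a continuous positive density.

The resistant ladders remain resistant when run in a fixed order. This gives deterministic DSIC+MMIC+(IC+IR)-SCP auctions with positive revenue for every $n$ and every regular distribution. We end with consequences for protocols that do not know who the bidders are, and for approximation.

## 2 Model and Preliminaries

We follow [6], with the conventions and the extension listed in Remark 2.6.

Bidders $1,\dots,n$ have independent values from an atomless distribution $F$ on $\mathbb R_+$ with finite mean. Let $H\le\infty$ be the top of its support. Write
$$q(z)=1-F(z),\qquad S(z)=E[(v-z)^+],\qquad m(z)=S(z)/q(z)\quad(z<H).$$
The function $m$ is the *mean residual life*. It is strictly decreasing whenever the hazard rate is strictly increasing.

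We call $F$ *smooth* if it has a density $f$ that is continuous and positive on $(0,H)$. We call it *regular* if, in addition, $\phi(z)=z-q(z)/f(z)$ is strictly increasing. For regular $F$ and $0\le c<H$, let $\mu(c)$ be the maximizer of $(z-c)q(z)$. All rules and lotteries are assumed measurable.

### 2.1 Transaction Fee Mechanisms

**Definition 2.1 (Rules).** A *profile* $\mathbf b$ is a finite set of labels from $\mathbb N$, each with a bid. A *rule* assigns to each profile at most one winner, payments $p_i(\mathbf b)$, and a burn $B(\mathbf b)\ge0$, with $B(\emptyset)=0$. The winner pays at most her bid and losers pay at most $0$. The miner receives $R(\mathbf b)=\sum_i p_i(\mathbf b)-B(\mathbf b)$. A *deterministic auction* is a rule with all $p_i\ge0$ and $R\ge0$.

Under truthful bidding by bidders $1,\dots,n$, let $Rev$ be the expectation of $R$, let $U_i$ be the expected utility of bidder $i$, and let $U=\sum_iU_i$. We call $(Rev,U)$ the *pair* of the rule.

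**Definition 2.2 (Base fee, anonymity).** Fix $\beta\in[0,H)$. A deterministic auction has *base fee* $\beta$ if every sale burns at least $\beta$, and each $i\in[n]$ wins at some profile with burn exactly $\beta$. It has *constant burn* if every sale burns exactly $\beta$.

An *auction* is a lottery over deterministic auctions with base fee $\beta$. The draw is public, precedes the bids, and is independent of the values. The auction is *anonymous* if its law is invariant under permutations of $[n]$.

The common base fee excludes protocols that bar all but one bidder, which would return us to the single-bidder problem.

### 2.2 The TFM Desiderata

**Definition 2.3.** A rule is *DSIC for $i$* if bidding her value is always a best response for $i$. It is *DSIC* if this holds for all $i\in[n]$. It is *MMIC* if
$$R(\mathbf b)\ \ge\ \sum_{i\in T}p_i(\mathbf b')-B(\mathbf b')$$
whenever $\mathbf b'$ consists of a subset $T$ of the bids of $\mathbf b$, together with fake bids under labels outside $T$. An auction is DSIC, MMIC, or of constant burn if every draw is.

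We use the standard threshold form of DSIC [17]. Given the other bids, there is a $\tau_i\le\infty$ such that $i$ wins above $\tau_i$, loses below it, and, provided losers pay $0$, pays $\tau_i$ when she wins.

### 2.3 Incentive-Compatible and Individually-Rational Collusion

**Definition 2.4.** A *deterministic collusion* of the miner with a nonempty set $K\subseteq[n]$ maps each reported profile to a submitted profile and to transfers between the miner and the members of $K$. It may change members' bids, omit any bids, and add fake bids. It may not change an outsider's bid. It maps the empty profile to itself, and no member's net payment exceeds her reported value for what she receives.

The resulting winner, net payments and burn form the *induced rule*. The collusion is *IC* if this rule is MMIC and is DSIC for every member.

**Definition 2.5.** An *IC collusion* against an auction selects a deterministic IC collusion, possibly at random, after the auction's draw and before the reports. It is *IR* if it weakly raises $Rev$ and every $U_i$ with $i\in K$, in expectation over values and coins. It is *profitable* if, moreover, one of these rises strictly.

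An auction is *(IC+IR)-OCA-proof* if there is no profitable IC collusion with $K=[n]$. It is *(IC+IR)-SCP* if there is none for any $K$. From now on we drop the prefix (IC+IR).

**Remark 2.6.** These definitions fix some points that [6] leaves implicit. Someone must gain strictly. Transfers to a fake bidder belong to the miner. The miner may leave the block empty, censor outsiders, and impersonate an absent bidder (as in [6, Example 3.1]).

Lotteries are an extension of the model of [6]. They add collusions, so our resistance results also hold against deterministic collusions. The necessity parts of Theorems 3.8, 3.10 and 3.14 do use lotteries. For one regular bidder they change nothing, by Theorem 3.10. Since IR is an ex-ante condition, all characterizations are up to events of probability zero.

## 3 The Multi-Bidder Case

We first describe what the miner's incentives allow. The lemma applies both to auctions and to the rules induced by IC collusions.

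**Lemma 3.1.** *Consider an MMIC rule. Let the* score *$s_j(z)$ be the value of $R$ when label $j$ bids $z$ alone.*

*(a) Losers pay $0$, and $R(\mathbf b)=\max_j s_j(b_j)\ge0$. The winner attains this maximum. If there is no winner, $R(\mathbf b)=0$.*

*(b) Suppose also that every sale burns at least $\beta$ and that the rule is DSIC for $i$. Put $\rho_i=\beta+\sup_z s_i(z)$. Then $\rho_i<\infty$, and whenever $i$ wins,*
$$R(\mathbf b)\le\rho_i-\beta,\qquad \rho_i\le p_i(\mathbf b)\le b_i.\tag{1}$$
*In particular, $s_i(z)\le(\rho_i-\beta)1[z\ge\rho_i]$.*

*Proof.* (a) The miner can omit $b_i$ from $\mathbf b$, and can add it as a fake bid to $\mathbf b_{-i}$. Hence $R(\mathbf b)\ge R(\mathbf b_{-i})\ge R(\mathbf b)-p_i(\mathbf b)$. So payments are nonnegative, and losers pay $0$.

Omitting bids also gives $R(\mathbf b)\ge s_j(b_j)\ge R(\emptyset)=0$ for every $j$. With no winner, $R=-B\le0$. If $i$ wins, the miner could face $b_i$ alone and fake all the other bids, so $s_i(b_i)\ge p_i(\mathbf b)-B(\mathbf b)=R(\mathbf b)$.

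(b) If $i$ never wins, then $s_i=0$. Otherwise, let $i$ win at $\mathbf b$ and pay $\tau$. Then $\tau\ge\beta$, since $R\ge0$. Take any $z$ with $s_i(z)>0$. If $i$ wins at $(z,\mathbf b_{-i})$, she pays $\tau$ there, and (a) gives $s_i(z)\le\tau-\beta$. If she loses there, then $z\le\tau$. Since the lone bid $z$ wins, $s_i(z)\le z-\beta\le\tau-\beta$. Thus $\rho_i\le\tau$. The remaining claims follow from (a). ∎

### 3.1 Price Ladders

**Definition 3.2.** A *ladder* is a vector $\boldsymbol\rho\in[\beta,H)^n$. We write $r_1\le\dots\le r_n$ for its sorted prices. Bidder $i$ *accepts* if $b_i\ge\rho_i$. The *ladder auction* sells to an accepting bidder with the highest price, if there is one, charges that price, and burns $\beta$. It breaks ties in a fixed order and ignores labels outside $[n]$.

A rule *follows* $\boldsymbol\rho$ if it has this outcome with probability one, except that it may break ties in any way.

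**Lemma 3.3.** *(a) A ladder auction is DSIC and MMIC. Against any deterministic auction with base fee $\beta$, it is induced by an IC collusion with $K=[n]$.*

*(b) A DSIC and MMIC rule that follows $\boldsymbol\rho$ has the same pair as the ladder auction.*

*(c) If $F$ is smooth and an MMIC rule follows $\boldsymbol\rho$, then $s_j(v_j)=(\rho_j-\beta)1[v_j\ge\rho_j]$ almost surely, for each $j\in[n]$.*

*Proof.* (a) Whether $i$ is offered her price does not depend on her bid. A deviating miner earns a positive amount only if a real accepting bidder $i$ wins. He then earns $\rho_i-\beta$, which is at most his honest revenue.

To induce the ladder, the coalition submits a profile at which the chosen bidder wins with burn $\beta$. It sets her transfer so that her net payment is her price. If nobody accepts, it submits nothing.

(b) Let $y_i$ be the probability that $i$ wins. Her threshold is almost surely $\rho_i$ or at least $H$. So the pair is
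$$\Big(\sum_i y_i(\rho_i-\beta),\ \sum_i y_i\,m(\rho_i)\Big).\tag{2}$$
The sum of $y_i$ over the bidders who share a price does not depend on the tie-breaking.

(c) With positive probability, independently of $v_j$, all other bidders priced above $\beta$ decline. On this event $R=(\rho_j-\beta)1[v_j\ge\rho_j]$, and $j$ wins if this is positive. Apply Lemma 3.1(a). ∎

We next find the best ladders when the bidders' utility has weight $w$ relative to the miner's. This is a classical optimal stopping problem.

**Definition 3.4.** For $w\in[0,\infty)$, let $J_w=Rev+wU$ and $g_w(z)=z-\beta+w\,m(z)$. Let $J_\infty=U$ and $g_\infty=m$. Put $W_0=0$ and
$$W_k=\max_{z\in[\beta,H)}\big\{q(z)g_w(z)+F(z)W_{k-1}\big\},\tag{3}$$
and let $M_k$ be the set of maximizers. We write $W_k(w)$ and $M_k(w)$ when needed.

The $k$-th price of a ladder is *reached* if $\prod_{j>k}F(r_j)>0$. The ladder is *$w$-optimal* if $r_k\in M_k(w)$ for every reached price. For $w=0$ we also require it to have the largest $U$ among such ladders, and for $w=\infty$ the largest $Rev$.

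Let $D\subset\mathbb R^2$ be the set of points that are coordinatewise at most the pair of some lottery over ladder auctions. Call a point of $D$ *$w$-optimal* if it maximizes $J_w$ over $D$ and, when $w\in\{0,\infty\}$, maximizes the other coordinate subject to this.

**Lemma 3.5.** *(a) The maximum in (3) is attained. Making $n$ offers from $[\beta,H)$ in any order, and selling with burn $\beta$ at the first acceptance, gives $J_w\le W_n(w)$. Some ladder attains $W_n(w)$, and a ladder does so if and only if $r_k\in M_k(w)$ for every reached price.*

*(b) $D$ is the set of points with $J_w\le W_n(w)$ for all $w\in[0,\infty]$. Its maximal points are exactly the points that are $w$-optimal for some $w$. A ladder is $w$-optimal if and only if its pair is.*

*Proof.* (a) The objective in (3) equals $W_{k-1}+q(z)(g_w(z)-W_{k-1})$. The second term is continuous and tends to $0$ at $H$, because $F$ has finite mean. So the maximum is attained, with $W_k\ge W_{k-1}$, provided some $z$ has $g_w(z)\ge W_{k-1}$. This holds for $k=1$. If it holds for $k$, then any $z\in M_k$ has $g_w(z)\ge W_k$, so it holds for $k+1$.

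Suppose the offers are made in the order $z_n,\dots,z_1$. Telescoping gives
$$W_n-J_w=\sum_{k=1}^n\Big(\prod_{j>k}F(z_j)\Big)\big(W_k-q(z_k)g_w(z_k)-F(z_k)W_{k-1}\big).$$
Every term is nonnegative. This proves the bound and the equality condition.

To obtain a ladder, we need maximizers that increase with $k$. The objective at step $k+1$ exceeds the one at step $k$ by $F(z)(W_k-W_{k-1})$, which is nondecreasing in $z$. Hence an element of $M_{k+1}$ that lies below an element of $M_k$ also belongs to $M_k$. So $\min M_k\le\min M_{k+1}$, and these minima form a ladder.

(b) Temporarily allow the price $H$, meaning no offer. The pairs of ladders then form a continuous image of a compact set. Replacing a price $H$ by $\beta$, offered last, lowers neither coordinate, so $D$ is unchanged. Thus $D$ is the downward closure of a compact convex set.

It follows that $D$ is the intersection of its supporting half-planes, all of which have nonnegative normals. With (a), this gives the stated description. A maximal point lies on a supporting line, and so is $w$-optimal for some $w$. A $w$-optimal point is clearly maximal. Finally, any point of $D$ with $J_w=W_n(w)$ is dominated by a mixture of ladders that each attain $W_n(w)$. So the two tie-breaking conditions agree. ∎

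### 3.2 Collusion by All Bidders

A general rule can burn extra money in order to find the bidder with the highest value. The next lemma gives conditions under which this does not pay.

**Lemma 3.6.** *Consider a DSIC and MMIC rule in which every sale burns at least $\beta$. Suppose that*

> $(\ast)$ *$n=1$, or every sale burns exactly $\beta$, or $m$ is strictly decreasing on $[\beta,H)$.*

*Then its pair lies in $D$. If the pair is maximal in $D$, the rule follows a ladder.*

*Proof.* Let $y_i$ be the probability that $i$ wins. If $y_i=0$, put $\rho_i=\beta$. Otherwise take $\rho_i$ from Lemma 3.1, except that for $n=1$ we take the bidder's threshold when she is alone. Then $\boldsymbol\rho$ is a ladder and (1) holds almost surely. Let $P$ be the point (2) for these $y_i$ and $\rho_i$.

*The pair is at most $P$.* The bound on $Rev$ follows from (1). Next, $y_i=E[q(\tau_i)]$ and $U_i=E[q(\tau_i)m(\tau_i)]$, where thresholds $\tau_i\ge H$ contribute $0$. In the first two cases of $(\ast)$, the winner pays exactly $\rho_i$: by definition in the first, and because $\rho_i\le p_i=R+\beta\le\rho_i$ in the second. In the third case, $\tau_i\ge\rho_i$ gives $m(\tau_i)\le m(\rho_i)$, strictly if $\tau_i>\rho_i$. So the pair is at most $P$. Equality requires that, almost surely, a winner $i$ pays $\rho_i$ and the miner receives $\rho_i-\beta$.

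*$P$ lies in $D$.* We have $J_w(P)=\sum_iy_ig_w(\rho_i)$, and only accepting bidders win. So $J_w(P)$ is at most the value of making the offers in decreasing order of $g_w(\rho_i)$. By Lemma 3.5, this is at most $W_n(w)$ for every $w$, and $P\in D$.

*The maximal case.* Now the pair equals $P$. If $y_i>0$, then $i$ has threshold $\rho_i$ with positive probability. Hence $s_i(v_i)=\rho_i-\beta$ for almost every $v_i\ge\rho_i$. By Lemma 3.1(a), almost surely
$$R(\mathbf v)\ge\max_i(\rho_i-\beta)1[v_i\ge\rho_i].$$
Thus the winner has the highest accepted price, and the item is sold whenever that price exceeds $\beta$. Let $\delta$ be the probability that the item is unsold although someone accepts. The ladder auction has pair $P+(0,\delta\,m(\beta))$, so maximality forces $\delta=0$. ∎

**Lemma 3.7.** *Let $A$ be anonymous and OCA-proof, and suppose the pair of almost every draw lies in $D$. Then there is a single $w\in[0,\infty]$ for which the pair of almost every draw is $w$-optimal.*

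*Proof.* The pair of $A$ lies in $D$ by convexity. Suppose it is not maximal. Then some lottery over ladders has a pair $(Rev',U')\ge(Rev,U)$ with one inequality strict. Assign its prices to the bidders in uniformly random order, and induce it by Lemma 3.3(a). Each bidder gets $U'/n$ instead of $U/n$, so this collusion is profitable, a contradiction.

The pair of $A$ is therefore $w$-optimal for some $w$. An average of points of $D$ maximizes a linear function only if almost all of them do. Apply this to $J_w$ and then, if $w\in\{0,\infty\}$, to the other coordinate. ∎

**Theorem 3.8.** *Let $F$ be atomless with finite mean, and let $n\ge1$. Let $A$ be an anonymous DSIC and MMIC auction with base fee $\beta$ that satisfies $(\ast)$. Then $A$ is OCA-proof if and only if there is a $w\in[0,\infty]$ such that almost every draw follows a $w$-optimal ladder. The "if" direction does not need anonymity.*

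*Proof.* Suppose $A$ is OCA-proof. By Lemma 3.6, the pair of every draw lies in $D$. By Lemma 3.7, almost all of these pairs are $w$-optimal for one $w$, and hence maximal. By Lemma 3.6 again, these draws follow ladders. The ladders are $w$-optimal by Lemmas 3.3(b) and 3.5(b).

Conversely, if the draws follow $w$-optimal ladders, the pair of $A$ is $w$-optimal and hence maximal. Consider an IC collusion with $K=[n]$. It can burn money only through $A$, so each rule it induces satisfies the hypotheses of Lemma 3.6. Its pair therefore lies in $D$. If it is IR, its pair is at least that of $A$, and so equals it. Then nobody gains strictly. ∎

For smooth distributions the ladders satisfy first-order conditions. For finite $w$, put
$$\psi_w(z)=z-(1-w)\frac{q(z)}{f(z)}=(1-w)\phi(z)+wz.$$

**Lemma 3.9.** *Let $F$ be smooth.*

*(a) If $w\ge1$, every $w$-optimal ladder has $r_1=\beta$.*

*(b) If $w<1$, then $M_k\subset(\beta,H)$, and every element of $M_k$ is strictly below every element of $M_{k+1}$. Each $z\in M_k$ satisfies*
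$$\psi_w(z)=\beta+W_{k-1}.\tag{4}$$
*In a ladder that attains $W_n(w)$, every price is reached.*

*Proof.* For finite $w$, the derivative of the objective in (3) is
$$(1-w)q(z)-(z-\beta-W_{k-1})f(z)=-f(z)\big(\psi_w(z)-\beta-W_{k-1}\big).\tag{5}$$

(a) For $k=1$ this is negative on $(\beta,H)$. For $w=\infty$ the objective is $S$, which also decreases strictly. So $M_1=\{\beta\}$. If $r_1$ is not reached, some price equals $0$, and then $r_1=0=\beta$ as well.

(b) For $k=1$, moving from $\beta$ to $\beta+\epsilon$ raises the objective by at least
$$\epsilon\big(q(\beta+\epsilon)-w\,q(\beta)\big),\tag{6}$$
which is positive for small $\epsilon$. So $M_1\subset(\beta,H)$ and $W_1>W_0$.

Suppose $M_k\subset(\beta,H)$ and $W_k>W_{k-1}$. Take $z\in M_k$ and $z'\in M_{k+1}$. Adding their optimality inequalities gives $(F(z')-F(z))(W_k-W_{k-1})\ge0$, so $z'\ge z$. Both are interior maximizers, so (4) holds for each, with different right-hand sides. Hence $z'>z$. Also $g_w(z)>W_{k-1}$ and $F(z)>0$ give $g_w(z)>W_k$, so $W_{k+1}>W_k$. This completes the induction.

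Finally, $r_n$ is always reached. A reached price lies in its $M_k$ and is positive, so the next price is reached too. ∎

We can now state the multi-bidder form of the theorem of [6].

**Theorem 3.10.** *Let $F$ be regular and $n\ge1$. Among anonymous DSIC and MMIC auctions with base fee $\beta$ that satisfy $(\ast)$, every OCA-proof auction follows ladders with an almost surely constant lowest price $v^*$. The values that occur are exactly*
$$\beta\le v^*\le\mu(\beta).$$
*For $v^*>\beta$, the OCA-proof auctions are exactly those whose draws almost surely follow a ladder with the prices*
$$r_1=v^*,\qquad \psi_w(r_{k+1})=E_{v\sim F}\big[\psi_w(\max\{v,r_k\})\big],\qquad\text{where } w=1-\frac{(v^*-\beta)f(v^*)}{q(v^*)}.$$
*For $v^*=\beta$, they are exactly the auctions of Theorem 3.8 with $w\ge1$.*

*Proof.* Apply Theorem 3.8. By Lemma 3.9, the lowest price is $\beta$ exactly when $w\ge1$. For $w<1$, the function $\psi_w$ is strictly increasing, so by (4) each $M_k$ is a single point $r_k$.

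A number $v^*\in(\beta,H)$ solves $\psi_w(v^*)=\beta$ exactly for the stated $w$. This $w$ is below $1$. It is nonnegative if and only if $\phi(v^*)\le\beta$, that is, $v^*\le\mu(\beta)$.

Integrating (5) from $r_k$ to $H$ gives $W_k-W_{k-1}=E[(\psi_w(v)-\psi_w(r_k))^+]$. Together with (4), this is the stated recursion. Each $v^*$ in the interval occurs, by running the corresponding ladder auction in uniformly random order. ∎

**Example 3.11.** Let $F$ be uniform on $[0,1]$. Then $m$ is strictly decreasing, so every burning rule is covered. Since $\psi_w$ is affine, the OCA-proof ladders with $r_1>\beta$ are
$$\beta<r_1\le\frac{1+\beta}{2},\qquad r_{k+1}=\frac{1+r_k^2}{2}.$$
This is Moser's stopping recursion [16], with a free starting point. For $\beta=0$ and $r_1=0.4$ we get $r_2=0.58$, the ladder of Examples 1.1 and 1.2.

The condition on $m$ cannot be weakened if ladders are to be forced at every base fee. We prove the following in Appendix A. It applies, for example, to the exponential distribution, which is regular.

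**Proposition 3.12.** *Let $F$ be smooth and $n\ge2$, and suppose $m$ is not strictly decreasing on $[0,H)$. Then for some $\beta>0$ there is an anonymous, DSIC, MMIC and OCA-proof auction with base fee $\beta$ that burns more than $\beta$ with positive probability.*

### 3.3 Collusion by Any Coalition

Once smaller coalitions are allowed, ladders are forced without $(\ast)$ and without anonymity.

**Proposition 3.13.** *Let $F$ be smooth. Let $A$ be a DSIC and MMIC auction with base fee $\beta$ that has no profitable IC collusion with $|K|=1$. Then almost every draw follows a ladder with distinct prices. If $A$ is deterministic, it suffices to exclude deterministic collusions.*

*Proof.* Fix a draw, with the scores $s_j$ and the numbers $\rho_j$ of Lemma 3.1. Let $s_{-i}(\mathbf b)=\max_{j\ne i}s_j(b_j)$, or $0$ if there are no other bids. For $z\ge\beta$, define a collusion $C_i(z)$ with $K=\{i\}$:

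- If $b_i\ge z$ and $z-\beta\ge s_{-i}(\mathbf b)$, omit the other bids and submit a profile at which $i$ wins with burn $\beta$. Set her net payment to $z$.
- Otherwise, submit $\mathbf b_{-i}$.

Bidder $i$ faces an offer that does not depend on her report. The miner receives
$$\max\big\{(z-\beta)1[b_i\ge z],\ s_{-i}(\mathbf b)\big\}.\tag{7}$$
By deviating, he earns a positive amount only if a real bidder wins, and he then earns that bidder's term in (7). So $C_i(z)$ is IC.

Take $z=\rho_i$. By Lemma 3.1, (7) is at least $R(\mathbf b)$ at every profile. Whenever $i$ won before, she still wins, and she pays no more. Both parties weakly gain everywhere. So in almost every draw, both are almost surely indifferent.

The event $s_{-i}=0$ is independent of $v_i$. It has positive probability, since $s_j(v_j)=0$ whenever $\rho_j=\beta$ or $v_j<\rho_j$. On this event, the miner's indifference gives
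$$s_i(v_i)=(\rho_i-\beta)1[v_i\ge\rho_i]\quad\text{almost surely}.$$
This holds for all $i$. Since $v_i\neq\rho_i$ almost surely, the bidder's indifference now says that she wins exactly when she accepts and nobody with a strictly higher price accepts. She then pays $\rho_i$, and the burn is $\beta$.

If $\rho_i\ge H$, then $i$ has utility $0$, and $C_i(\beta)$ helps her strictly without hurting the miner. So all prices are below $H$. Two bidders with equal prices would both win with positive probability, so the prices are distinct. ∎

Define the *Myerson ladder* by $r^*_k=\min M_k(0)$. For regular $F$ it is the unique revenue-maximizing ladder, up to the order of the bidders, and
$$r_k^*=\mu(\beta+V_{k-1}),\qquad V_k=(r_k^*-\beta)q(r_k^*)+F(r_k^*)V_{k-1},\qquad V_0=0.$$

**Theorem 3.14.** *Let $F$ be smooth and $n\ge2$. An anonymous DSIC and MMIC auction with base fee $\beta$ is SCP if and only if*

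1. *almost every draw follows a ladder with the prices $r_1^*,\dots,r_n^*$, and*
2. *no revenue-maximizing ladder has larger $U$ than the Myerson ladder.*

*Condition 2 depends only on $F$, $\beta$ and $n$, and always holds when $F$ is regular. The "if" direction does not need anonymity.*

*Proof. Necessity.* By Proposition 3.13, almost every draw follows a ladder $r_1<\dots<r_n$. We compare the weight that a single colluding bidder must have with the weight that the full coalition must have.

Consider the points $(Rev,U_1)$ obtained from $C_1(z)$, where $z$ is any randomized function of the draw. They form a convex set. The auction's own point belongs to this set and is maximal in it. By separation, it maximizes $a\,Rev+c\,U_1$ over the set, for some $a,c\ge0$ that are not both zero.

Hence, in almost every draw, no rational $z\ge\beta$ does better than bidder 1's own price. The prices are distinct, so the objective is continuous near that price, and the price is a local maximizer. By anonymity, the same holds for every bidder, with the same $a$ and $c$.

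For the holder of $r_k$, the objective near $r_k$ is, up to a positive factor and an additive constant,
$$a\big[(z-\beta)q(z)+F(z)L_k\big]+c\,S(z).$$
Here $L_k$ is the revenue from the lower prices. In particular, $L_1=0$ and $L_2=(r_1-\beta)q(r_1)$. The price $r_2$ is interior, so
$$(a-c)\,q(r_2)=a\,(r_2-\beta-L_2)\,f(r_2).$$
Since $r_2-\beta-L_2>0$, this forces $a>0$ and $u:=c/a<1$. The estimate (6), with $u$ in place of $w$, then excludes $r_1=\beta$. The two first-order conditions read
$$\psi_u(r_1)=\beta,\qquad\psi_u(r_2)=\beta+L_2.\tag{8}$$

The auction is also OCA-proof, and the pairs of its draws lie in $D$ by Lemma 3.3(b). By Lemma 3.7, almost all of its ladders are $w$-optimal for one $w$. Since $r_1>\beta$, Lemma 3.9 gives $w<1$ and
$$\psi_w(r_1)=\beta,\qquad\psi_w(r_2)=\beta+W_1=\beta+L_2+w\,S(r_1).\tag{9}$$
The first equations of (8) and (9) give $u=w$. The second equations then give $w\,S(r_1)=0$. So $w=0$, and the ladders are $0$-optimal.

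Suppose $r_k>r_k^*$ with positive probability. Then some bidder $i$ holds such a price with positive probability, and she can use $C_i(r_k^*)$ in those draws. By Lemma 3.9(b), the order of the prices is unchanged. The revenue is also unchanged, and her utility rises strictly. This contradiction proves condition 1. Condition 2 follows because the ladders are $0$-optimal.

*Sufficiency.* Take an IC and IR collusion with any $K$. Fix a draw of the auction that follows a ladder $\boldsymbol\rho$ with the Myerson prices, and fix a draw of the collusion. Let $R'$ be the miner's revenue in the induced rule.

Define a ladder $\boldsymbol\rho'$ as follows. For an outsider, let $\rho'_j=\rho_j$. For a member, take $\rho_i'$ from Lemma 3.1(b) applied to the induced rule. If this number is at least $H$, she almost surely loses, and we replace it by $\beta$.

When an outsider $j$ wins, all others pay $0$ by Lemma 3.1(a), so $R'$ is $j$'s score in the original auction. By Lemma 3.3(c) for outsiders and (1) for members, almost surely
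$$R'(\mathbf v)\le\max_i(\rho_i'-\beta)1[v_i\ge\rho_i'].\tag{10}$$
The right side has expectation at most $W_n(0)$, which is the honest revenue. The miner's IR condition therefore forces two things in almost every draw: $\boldsymbol\rho'$ maximizes revenue, and (10) holds with equality almost surely.

By (1) and this equality, a member wins only when she has the highest accepted price in $\boldsymbol\rho'$, and she pays at least that price. The prices of $\boldsymbol\rho'$ are distinct by Lemma 3.9(b). So her utility is at most her utility $U_i(\boldsymbol\rho')$ in the ladder auction.

The $k$-th lowest price of $\boldsymbol\rho'$ lies in $M_k(0)$, and these sets are disjoint. So each outsider has the same rank in $\boldsymbol\rho'$ as in $\boldsymbol\rho$. The prices above hers have weakly risen, so $U_j(\boldsymbol\rho')\ge U_j(\boldsymbol\rho)$. By condition 2,
$$\sum_{i\in K}U_i(\boldsymbol\rho')=U(\boldsymbol\rho')-\sum_{j\notin K}U_j(\boldsymbol\rho')\le U(\boldsymbol\rho)-\sum_{j\notin K}U_j(\boldsymbol\rho)=\sum_{i\in K}U_i(\boldsymbol\rho).$$
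Averaging over draws, neither the miner nor the members in total gain. Since the collusion is IR, nobody gains strictly. ∎

The term $w\,S(r_1)$ in (9) explains the collapse. Raising a high price passes the item down the ladder more often. The full coalition values the surplus this gives to later bidders, while a lone colluder does not. The two agree only when bidder surplus has weight zero.

### 3.4 Revenue and Welfare Implications

A ladder must be dealt to the bidders who are actually present. Call an auction *label-blind* if its law is invariant under all finite permutations of $\mathbb N$. Such a protocol does not know which labels the bidders hold.

**Corollary 3.15.** *Let $F$ be smooth and $n\ge2$. Let $A$ be a label-blind DSIC and MMIC auction with base fee $\beta$. Then $A$ is not SCP. If $A$ satisfies $(\ast)$ and is OCA-proof, its expected miner revenue is zero.*

*Proof.* Suppose $A$ is SCP, or is OCA-proof and satisfies $(\ast)$. By Theorem 3.14 or 3.8, its draws follow $w$-optimal ladders for one $w$, with $w=0$ in the SCP case. By symmetry, this holds almost surely on every set of $n$ labels. By Lemma 3.3(c), the price of a label is determined by its score, so it is the same in all these sets.

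If $w<1$, each set of $n$ labels has exactly one price in each of the disjoint sets $M_1,\dots,M_n$. Among $n+1$ labels, two have prices in the same $M_k$. A set of $n$ labels containing both gives a contradiction. This excludes SCP.

If $w\ge1$, each set of $n$ labels contains the price $\beta$. So at most $n-1$ labels in $\mathbb N$ have a higher price. By symmetry, any given label has a higher price with probability zero. ∎

When the bidders are known, resistance to the full coalition costs little. We use the i.i.d. prophet inequality of Correa et al. [5]: for i.i.d. nonnegative $X_1,\dots,X_n$ with finite mean, the optimal stopping value is at least $0.745\,E[\max_iX_i]$.

**Corollary 3.16.** *Let $F$ be smooth. Let $(Rev,U)$ be the pair of any DSIC auction with base fee $\beta$, not necessarily MMIC. Some anonymous, DSIC, MMIC and OCA-proof auction with constant burn $\beta$ has revenue at least $0.745\,Rev$ and, simultaneously, bidder utility at least $0.745\,U$.*

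*Proof.* We use Myerson's ironing [17]. Fix $w$. Define $G$ on $[0,q(\beta)]$ by $G(q(z))=q(z)g_w(z)$ and $G(0)=0$, and let $\bar G$ be its least concave majorant. Put $X(v)=\max\{0,\bar G'(q(v))\}$ for $\beta<v<H$, using right derivatives, and $X(v)=0$ for $v\le\beta$. Any threshold rule whose thresholds and burns on a sale are at least $\beta$ satisfies
$$J_w\le\sum_iE[G(q(\tau_i))]\le\sum_iE[\bar G(q(\tau_i))]=\sum_iE\big[\bar G'(q(v_i))1[i\text{ wins}]\big]\le E[\max_iX(v_i)].\tag{11}$$
On the other hand,
$$W_k-W_{k-1}=\max_y\{G(y)-yW_{k-1}\}=\max_y\{\bar G(y)-yW_{k-1}\}=E[(X-W_{k-1})^+].$$
So $W_n(w)$ is the optimal stopping value for $n$ copies of $X$, and $W_n(w)\ge0.745\,J_w$. This holds for all $w$, so $0.745\,(Rev,U)\in D$.

Take a maximal point of $D$ above this point. It is the pair of a lottery over $w$-optimal ladders, for some $w$. Assign the prices in uniformly random order and apply Theorem 3.8. ∎

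**Remark 3.17.** We have not characterized all non-anonymous resistant auctions, or the OCA-proof auctions for which $(\ast)$ fails. Larger blocks, and coins revealed only after the miner acts, lie outside our model.

## A Constructing a Collusion-free Auction that Is Not a Ladder

We prove Proposition 3.12 using the surplus-maximizing auction of Hartline & Roughgarden [11], with a reserve price.

Since $m$ is continuous and not strictly decreasing, there are $0<\beta<t<H$ with $m(t)\ge m(\beta)$. Take $G$, $\bar G$ and $X$ from the proof of Corollary 3.16, with $w=\infty$. Here $G(q(z))=S(z)$, so $G$ is strictly increasing. Its concave majorant attains its maximum only at $q(\beta)$. Hence $X$ is positive and nondecreasing on $(\beta,H)$. If $H<\infty$, extend $X$ to larger bids by its limit at $H$.

**The auction.** Among the bids above $\beta$, select one with the largest $X$. Break ties by a priority order drawn in advance, which ranks $[n]$ first and uniformly at random. Charge the winner her threshold and burn the whole payment. If $X$ is constant on $(\beta,H)$, rank the bids by $1[b_i\ge t]$ instead.

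This auction is anonymous and DSIC, and it has base fee $\beta$. It is MMIC because the miner can never earn a positive amount. The ranking is not constant on $(\beta,H)$. So when two values are high enough, the winner's threshold, and hence the burn, exceeds $\beta$.

**It attains the bound (11).** The first inequality is an equality for $w=\infty$. The last is an equality because the winner maximizes $X$. For the middle one, we check that $G=\bar G$ at the quantile of every threshold. This holds at the endpoints $0$ and $q(\beta)$.

If the bids are ranked by $X$, an interior threshold is a point near which $X$ is not constant. There $\bar G$ is not locally linear, so it equals $G$. If $X$ is constant, then $\bar G(y)=y\,m(\beta)$, and the only interior threshold is $t$. There $G(q(t))=q(t)m(t)\ge\bar G(q(t))$, so again equality holds. Thus $U=E[\max_iX(v_i)]$.

**It is OCA-proof.** By Lemma 3.1, the bound (11) applies to every rule induced by an IC collusion with $K=[n]$. If the collusion is IR, almost every induced rule must attain the bound, and no bidder gains strictly.

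Since $X>0$ above $\beta$, such a rule almost surely sells to $i$ when she is the only bidder with value above $\beta$. As $F(\beta)>0$, she therefore wins with bids arbitrarily close to $\beta$. By (1), $\rho_i=\beta$ for every $i$, and the miner's revenue is zero. So the miner does not gain either. ∎
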